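# Inference for Rosenbaum bounds on incremental effects under minimal smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Bacak and Kennedy (2026) give an asymptotically normal estimator of bounds on incremental effects under Rosenbaum's sensitivity model. Their theorem needs a bounded outcome density and nuisance errors of order $o(n^{-1/4})$. In Hölder models with $d$ covariates, this means smoothness above $d/2$. Under positivity, we find how much smoothness is actually required, allowing continuous, discrete and mixed outcomes. For the propensity score the threshold is $d/4$. For the outcome distribution it is an explicit number $s^*\in[d/4,d/2]$, governed by how smoothly the bound varies with the sensitivity parameter. Above both thresholds, a new estimator has the same influence function and normal limit as theirs, and converges as a process in the increment. Below either threshold no estimator is root-$n$ consistent. We also obtain the minimax exponent for outcome smoothness between $d/4$ and $s^*$.

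## 1 Introduction

An incremental intervention multiplies each subject's odds of treatment by a factor $\delta$ (Kennedy, 2019). When some confounders are unmeasured, its effect can only be bounded. Under the model of Rosenbaum (2002), Yadlowsky et al. (2022) bound counterfactual means by conditional expectiles. Shen, Bacak and Kennedy (2026) combine these into bounds on incremental effects, and their Theorem 1 shows that a cross-fit estimator of the bounds is asymptotically normal.

Two hypotheses limit that theorem. Its Condition 3 requires a bounded conditional density, which excludes discrete outcomes. Its Condition 5 requires, among other things, that the propensity score and the expectiles each be estimated at rate $o(n^{-1/4})$. Over Hölder balls this can be guaranteed only if both have smoothness above $d/2$ (Stone, 1982). Related methods for sensitivity analysis also use first-order bias corrections (Dorn, Guo and Kallus, 2021; Levis et al., 2024). The recent normality result of Bücker (2026) for expectile-type bounds again assumes a density and $n^{-1/4}$ rates.

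For smooth functionals, higher-order corrections can lower the requirement from $d/2$ to $d/4$ (Birgé and Massart, 1995; Robins et al., 2008; Liu et al., 2017; McClean et al., 2024). Recent work covers general treatment models (Zhang, Liu and Zhang, 2026) and smooth functionals on Banach spaces (Chang and Kuchibhotla, 2026). An expectile, however, is not a smooth functional of the outcome distribution. It has a kink at every atom, and a bounded density gives no control of its third derivative. We know of no published result that determines when these bounds are root-$n$ estimable.

In this paper we determine when they are. The key quantity is the *sensitivity curve*, the bound viewed as a function of $\log\Gamma$. Averaging this curve over a short window produces a smooth functional, whatever the outcome distribution, and we estimate that functional by a high-order expansion. Theorem 1 gives asymptotic normality above explicit smoothness thresholds. Theorem 2 shows that the thresholds cannot be lowered. For binary outcomes, and for outcomes with a sufficiently smooth density, both thresholds equal $d/4$.

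Several ingredients are borrowed. Smoothing an irregular target is studied by Bibaut and van der Laan (2017). Truncating products of multiresolution terms goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Undersmoothing on separate folds is due to Newey and Robins (2018); see also McClean et al. (2024). Our lower bound uses moment-matching priors, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and the recovery of a distribution from its expectiles (Newey and Powell, 1987).

## 2 Preliminaries

In this section we recall the bounds and set notation.

We observe $n$ independent copies of $Z=(X,A,Y)$, with $X\in[0,1]^d$ and $A\in\{0,1\}$. Let $\pi(x)=P(A=1\mid X=x)$, $\pi_1=\pi$ and $\pi_0=1-\pi$. Let $F_{a,x}$ be the law of $Y$ given $A=a$, $X=x$, and put $\eta_x=(\pi(x),F_{0,x},F_{1,x})$. The increment $\delta$ ranges over a compact interval $\mathcal D\subset(0,\infty)$, possibly a single point. Define

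$$q=\frac{\delta\pi}{\delta\pi+1-\pi},\qquad w=\frac{\pi(1-\pi)}{\delta\pi+1-\pi}.$$

The incremental effect is $\mathbb E\{qY^1+(1-q)Y^0\}$, where the potential outcomes satisfy $Y=Y^A$.

**Definition 1.** Rosenbaum's model holds at level $\Gamma$ if there is a variable $U$ such that $A$ is independent of each $Y^a$ given $(X,U)$, and changing $U$ with $X$ fixed changes the odds of treatment by a factor of at most $\Gamma$.

Let $f_{t,\gamma}(y)=(y-t)_+-e^\gamma(t-y)_+$. The expectile $\theta(F,\gamma)$ is the root in $t$ of $\int f_{t,\gamma}\,dF=0$. Writing $\mu(F)$ for the mean of $F$, set

$$\Phi_\gamma(\pi,F_0,F_1)=q\pi\,\mu(F_1)+(1-q)(1-\pi)\,\mu(F_0)+w\{\delta\,\theta(F_1,\gamma)+\theta(F_0,\gamma)\}.\tag{1}$$

The sensitivity curve is $\Psi(\delta,\gamma)=\mathbb E\,\Phi_\gamma(\eta_X)$. By Proposition 1 of Shen, Bacak and Kennedy (2026), under Rosenbaum's model the incremental effect lies between

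$$\psi^-(\delta)=\Psi(\delta,\log\Gamma)\quad\text{and}\quad\psi^+(\delta)=\Psi(\delta,-\log\Gamma).$$

We fix $\Gamma>1$ and treat both bounds at once by writing $\psi^\pm(\delta)=\Psi(\delta,\gamma_0)$, with $\gamma_0=\mp\log\Gamma$. We abbreviate $f_t=f_{t,\gamma_0}$, $\mu_a(x)=\mu(F_{a,x})$ and $\theta_a(x)=\theta(F_{a,x},\gamma_0)$.

For a finite signed measure $G$ with a first moment, let $G(t)=G(-\infty,t]$ and

$$\|G\|=\sup_t|G(t)|+\Big|\int y_+\,dG\Big|+\Big|\int y_-\,dG\Big|.$$

The norm of a tuple is the sum of the norms of its entries. The point mass at $y$ is $\langle y\rangle$. A function is Hölder$(s)$ if its derivatives up to order $\lceil s\rceil-1$ are bounded by $M$, and those of that order are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $M$.

## 3 Sensitivity model

In this section we state our assumptions on the observed data, and then show what they mean for common types of outcome.

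### 3.1 Assumptions

**Assumption $\mathcal A1$ (Regularity).** The density of $X$ lies in $[1/M,M]$, and $1/M\le\pi\le1-1/M$. For all $a,x,t$,

$$\int e^{|y|/M}dF_{a,x}\le2,\qquad\int|y-t|\,dF_{a,x}\ge1/M.$$

**Assumption $\mathcal A2$ (Smoothness in the covariates).** The function $\pi$ is Hölder$(\alpha)$. For all $a$ and $t$, the functions $x\mapsto F_{a,x}(t)$ and $x\mapsto\int y_\pm\,dF_{a,x}$ are Hölder$(s)$.

**Assumption $\mathcal A3$ (Smoothness of the curve).** For some $\kappa\ge2$ and each $\delta\in\mathcal D$, there is a polynomial $p_\delta$ of degree less than $\kappa$, with coefficients bounded by $M$, such that

$$|\Psi(\delta,\gamma_0+u)-p_\delta(u)|\le M|u|^\kappa\quad\text{for }|u|\le1/M.$$

**Assumption $\mathcal A4$ (Mass near the expectile).** Let $\omega_x(u)=\sum_aF_{a,x}[\theta_a(x)-u,\theta_a(x)+u]$. For some $b\in[1,2]$ and all $u>0$,

$$\mathbb E\{\omega_X(u)^2\}\le Mu^b.$$

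Let $\mathcal P$ be the set of laws satisfying $\mathcal A1$–$\mathcal A4$ for given $(\alpha,s,\kappa,b,M)$. The covariate density is unknown and need not be continuous.

### 3.2 Smoothness of the bounds

Assumption $\mathcal A3$ concerns a function of one variable at one point. It nevertheless implies a margin condition.

**Lemma 1.** Under $\mathcal A1$ and $\mathcal A3$, $\mathbb E\,\omega_X(u)\le Cu$ for all $u>0$. Conversely, under $\mathcal A1$ this inequality implies $\mathcal A3$ with $\kappa=2$, after enlarging $M$.

Since $\omega_x\le2$, Assumption $\mathcal A4$ with $b=1$ is no additional restriction. Larger values of $b$ record extra information.

**Proposition 1.** Suppose $\mathcal A1$ holds. After enlarging $M$, Assumptions $\mathcal A3$ and $\mathcal A4$ hold with the following values.

1. For any outcome distribution and Lebesgue-almost every $\Gamma$: $\kappa=2$, $b=1$.
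2. If the conditional densities of $Y$ are uniformly bounded: $\kappa=2$, $b=2$.
3. If those densities are Hölder$(\beta)$ in $y$: $\kappa=2+\beta$, $b=2$.
4. If $Y$ is binary: any $\kappa$, $b=2$.
5. If $\pi$ is constant, $F_{a,x}$ is Binomial$(N,v_a(x))$, and each $v_a(X)$ has a $C^\infty$ density compactly supported in $(0,1)$: any $\kappa$, $b=1$.

In the last example the conditional bounds have kinks when $N\ge2$, but averaging over the covariates removes them from the curve.

## 4 Estimation and inference

In this section we smooth the target, construct an estimator, and prove matching upper and lower bounds.

### 4.1 Influence function and higher derivatives

Let $\nu_a(x)=1+(e^{\gamma_0}-1)F_{a,x}(-\infty,\theta_a(x))$. The uncentered efficient influence function derived in Lemma 1 of Shen, Bacak and Kennedy (2026) can be written

$$\begin{aligned}\varphi(Z;\delta)={}&q\{AY+(1-A)\theta_1\}+(1-q)\{(1-A)Y+A\theta_0\}\\&+w\Big\{\frac{\delta A}{\pi}\frac{f_{\theta_1}(Y)}{\nu_1}+\frac{1-A}{1-\pi}\frac{f_{\theta_0}(Y)}{\nu_0}\Big\}\\&+\frac{\delta(A-\pi)}{(\delta\pi+1-\pi)^2}\{\pi\mu_1+(1-\pi)\theta_1-(1-\pi)\mu_0-\pi\theta_0\}.\end{aligned}\tag{2}$$

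Its mean is $\psi^\pm(\delta)$. We denote its variance by $\sigma^2(\delta)$.

Let $K$ be a $C^\infty$ kernel supported in $[-1,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for $1\le i<\kappa$. For a bandwidth $h$, define the smoothed expectile

$$T(G)=\int K(u)\,\theta(G,\gamma_0+hu)\,du.$$

Let $\Phi^h$ be (1) with $T$ in place of $\theta(\cdot,\gamma)$. Derivatives $D^jT$ are taken in directions of total mass zero.

**Lemma 2.** Suppose $\mathcal A1$ holds and $h$ is small enough. Let $G$ be a signed measure of mass one with $\|G-F_{a,x}\|\le h$, and put $W_x=1+\omega_x(Ch)/h$. Then $T$ is well defined and infinitely differentiable at $G$, with $|T(G)-\theta_a(x)|\le Ch$ and

$$\Big|DT(G)[\Delta]-\frac{\int f_{\theta_a(x)}\,d\Delta}{\nu_a(x)}\Big|\le ChW_x\|\Delta\|,\qquad\|D^jT(G)\|\le C_jh^{2-j}W_x\quad(j\ge2).$$

A direct bound on $D^jT$ would be of order $h^{1-j}$. Lemma 2 gains a factor $h$ on average, because Lemma 1 and $\mathcal A4$ give

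$$\mathbb EW_X\le C,\qquad\mathbb EW_X^2\le Ch^{b-2}.\tag{3}$$

### 4.2 Estimator

For integers $j\ge2$ define

$$\Lambda_j=\Big(1+\frac{\kappa-2}{j}\Big)\Big\{2+\frac ds\Big(1-\frac1j\Big)\Big\}+\frac{2-b}{j},\qquad\Lambda=\sup_{j\ge2}\Lambda_j.$$

Letting $j\to\infty$ shows that $\Lambda\ge2+d/s$. Suppose $\alpha,s>d/4$, and choose the tuning parameters as follows.

- Take $\bar\Lambda>\Lambda$ and $h=n^{-1/\bar\Lambda}$.
- Take an integer $J\ge6$ with $J\{s/(2s+d)-1/\bar\Lambda\}\ge1$.
- Take $\iota\in(0,1/3)$ with $(1-\iota)\min(\alpha,s)>d/4$.
- Take nested dyadic grids of $k_\ell=2^{d\ell}k_0$ cubes, $0\le\ell\le L+1$, with $k_0\asymp n^{d/(2s+d)}$ and $k_L\asymp n^{1-\iota}$. Put $r_\ell=k_\ell^{-s/d}$.

A *fit* on a grid is least squares, separately in each cube, on polynomials of degree less than $\max(\alpha,s)$. To estimate $\pi$ we fit $A$. To estimate $F_{a,x}$ we fit $\langle Y\rangle$ among subjects with $A=a$; that is, we apply the least squares weights to the point masses $\langle Y_i\rangle$. The result is a signed measure of mass one.

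We use $2J+3$ folds:

- one *evaluation fold*;
- one *pilot fold*, giving $\tilde\eta=(\tilde\pi,\tilde F_0,\tilde F_1)$, with $\tilde F_a$ fit on grid $0$ and $\tilde\pi$ fit on a grid of order $n^{d/(2\alpha+d)}$ cubes;
- *propensity folds* $i=0,\dots,J$, giving fits $\hat\pi^i$ on grid $L$;
- *outcome folds* $i=1,\dots,J$, giving fits $\hat F^i_{a,\ell}$ on each grid $\ell=0,\dots,L$.

Put $\hat F^i_{a,-1}=\tilde F_a$, and estimate $1/\pi_a$ by $\hat g_a=1/\tilde\pi_a-(\hat\pi^0_a-\tilde\pi_a)/\tilde\pi_a^2$.

For each $i\ge1$ we split the pilot error $\eta_X-\tilde\eta_X$ into estimated increments. Two increments move only the propensity score:

$$\hat\Delta^i_{\mathsf p}=\hat\pi^i-\tilde\pi,\qquad\hat\Delta^i_{\mathsf p^*}=A-\hat\pi^i.$$

The others move only the two outcome laws. Their components in arm $a$ are

$$\hat\Delta^i_\ell=\hat F^i_{a,\ell}-\hat F^i_{a,\ell-1}\quad(0\le\ell\le L),\qquad\hat\Delta^i_{L+1}=\hat g_a\,1(A=a)\big(\langle Y\rangle-\hat F^i_{a,L}\big).$$

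We call $\mathsf p^*$ and $L+1$ the *residual* indices.

**Definition 2.** Let $\mathcal U_j$ consist of the tuples $u\in\{\mathsf p,\mathsf p^*,0,\dots,L+1\}^j$ that have at most one residual entry, and whose numerical entries $\ell_1,\dots,\ell_m$ satisfy

$$m\le1\quad\text{or}\quad h^{2-m}r_{\ell_1}\cdots r_{\ell_m}\ge h^\kappa.\tag{4}$$

The estimated score is

$$\hat\varphi(Z;\delta)=\Phi^h(\tilde\eta_X)+\sum_{j=1}^J\frac1{j!}\sum_{u\in\mathcal U_j}D^j\Phi^h(\tilde\eta_X)\big[\hat\Delta^1_{u_1},\dots,\hat\Delta^j_{u_j}\big].$$

Rule (4) discards the Taylor terms that are already smaller than the smoothing bias $h^\kappa$, since estimating them would only add variance.

**Algorithm 1.**

1. Split the sample at random into $2J+3$ folds of nearly equal size.
2. Rotate the roles of the folds cyclically. In each rotation, compute $\hat\varphi$ on the evaluation fold, setting it to zero where it is undefined.
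3. Let $\hat\psi^\pm(\delta)$ be the average of the $n$ scores.

For standard errors we use the first-order score

$$\tilde\varphi=\Phi^h(\tilde\eta_X)+D\Phi^h(\tilde\eta_X)\Big[\Big(A-\tilde\pi,\ \Big\{\frac{1(A=a)}{\tilde\pi_a}\big(\langle Y\rangle-\tilde F_a\big)\Big\}_{a=0,1}\Big)\Big],$$

and let $\hat\sigma^2(\delta)$ be the sample variance of its $n$ cross-fit values.

### 4.3 Asymptotic properties

The threshold for the outcome distribution is

$$s^*=d\,\sup_{j\ge2}\frac{1+(\kappa-2)/j}{2\kappa-2+b/(j-1)}.$$

It is linked to $\Lambda$ by the identity

$$\Lambda_j-2\kappa=\Big(1-\frac1j\Big)\Big\{\frac ds\Big(1+\frac{\kappa-2}j\Big)-(2\kappa-2)-\frac b{j-1}\Big\}.\tag{5}$$

Thus $\Lambda<2\kappa$ if $s>s^*$, and $\Lambda>2\kappa$ if $s<s^*$.

**Theorem 1.** Assume $\mathcal A1$–$\mathcal A4$ with $\alpha,s>d/4$. There are constants $c,C>0$ such that, uniformly over $\mathcal P$,

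$$\sup_{\delta\in\mathcal D}\Big|\hat\psi^\pm(\delta)-\frac1n\sum_{i=1}^n\varphi(Z_i;\delta)\Big|=O_{\mathbb P}\big(n^{-\kappa/\bar\Lambda}\log^Cn+n^{-1/2-c}\big).$$

If $s>s^*$ and $\bar\Lambda\in(\Lambda,2\kappa)$, then for every $\delta\in\mathcal D$,

$$\frac{\hat\psi^\pm(\delta)-\psi^\pm(\delta)}{\hat\sigma(\delta)/\sqrt n}\rightsquigarrow N(0,1).$$

In that case $\sqrt n(\hat\psi^\pm-\psi^\pm)$ also converges weakly in $C(\mathcal D)$ to a centered Gaussian process with the covariance of $\varphi(Z;\cdot)$.

We always have $s^*\ge d/4$, and $s^*<d/2$ as soon as $\kappa>2$. The table gives some values of $s^*/d$.

| | $\kappa=2$ | $\kappa=5/2$ | $\kappa=3$ | $\kappa=7/2$ | $\kappa\to\infty$ |
|---|---|---|---|---|---|
| Any outcome ($b=1$) | $1/2$ | $65/192$ | $3/10$ | $7/24$ | $1/4$ |
| Bounded density ($b=2$) | $1/2$ | $1/3$ | $15/56$ | $1/4$ | $1/4$ |

By Proposition 1, the condition $\alpha,s>d/4$ suffices for binary outcomes and for densities that are Hölder$(3/2)$ in $y$. This includes regression with Gaussian errors. The nuisance functions may then be estimable only slightly faster than $n^{-1/6}$, in place of $n^{-1/4}$. The same condition suffices in the binomial example, where there is no density and (1) is not differentiable.

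### 4.4 Lower bounds

The next result shows that neither threshold can be lowered.

**Theorem 2.** Let $\mathcal D=\{\delta\}$ and let $M$ be sufficiently large. Suppose that either

1. $s<s^*$ and $\epsilon_n=n^{-\kappa/\Lambda_j}$, where $j\ge2$ is any integer with $\Lambda_j>2\kappa$; or
2. $\alpha<d/4$ and $\epsilon_n=n^{-4\alpha/(4\alpha+d)}$.

Then $\sqrt n\,\epsilon_n\to\infty$, and for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P}P\big(|\hat\psi-\psi^\pm(\delta)|\ge c\epsilon_n\big)\ge\frac13.$$

This remains true if $X$ is known to be uniform. When $b=2$, it also remains true if the conditional densities of $Y$ are known to be bounded by $M$.

The second case is the familiar rate for quadratic functionals (Robins et al., 2009). The first case, together with Theorem 1, shows that the minimax rate is $n^{-\kappa/\Lambda+o(1)}$ when $\alpha>d/4$ and $d/4<s<s^*$.

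Taking $\kappa=b=2$ shows what is needed if a bounded density is all one knows. The outcome smoothness $d/2$ implicit in the theorem of Shen, Bacak and Kennedy then cannot be reduced, while the propensity smoothness can still be halved.

## 5 Discussion

We have located the smoothness thresholds for root-$n$ inference on Rosenbaum bounds for incremental effects, without requiring an outcome density. The expansion in Theorem 1 also gives joint convergence of the upper and lower bounds across increments, which is what comparisons between increments require.

The gain relies on structure. Theorem 1 assumes positivity, Hölder smoothness and exponential tails, whereas the theorem of Shen, Bacak and Kennedy accepts any nuisance estimators that meet its rate conditions. Our tuning parameters depend on $(\alpha,s,\kappa,b)$. We do not settle the boundary cases $s=s^*$ and $\alpha=d/4$. Finally, we estimate the same bounds as those authors, and these need not be the endpoints of the identified set.

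## A Appendix

The positive constants $c,C$ may change from line to line. We write $\lesssim$ for inequality up to a constant, and $\lessapprox$ for inequality up to a constant times a power of $\log n$.

### A.1 Proof of Theorem 1

It suffices to treat one rotation. Let $\mathbb P_n$ denote the average over its evaluation fold, and call the other folds training folds. Let $\mathcal G$ be generated by the pilot fold, the covariates in all training folds, and the treatments in the outcome folds. Put

$$\sigma_\ell=(k_\ell/n)^{1/2}\ \ (\ell\le L),\qquad\sigma_{L+1}=\sigma_L,\qquad\varepsilon=k_L^{-\min(\alpha,s)/d}+n^{-1/3}.$$

Our tuning gives $\sigma_0\asymp r_0$, $\sigma_L\asymp n^{-\iota/2}\ge n^{-1/6}$, $\varepsilon^2\lesssim n^{-1/2-c}$ and $(r_0/h)^J\lesssim1/n$.

**Step 1: the fits.** Consider a grid of $k\lesssim n^{1-\iota}$ cubes, with the monomials rescaled to each cube. By $\mathcal A1$, the expected Gram matrix in any cube, fold and arm has eigenvalues of order $n/k$. By Bernstein's inequality and a union bound, the same holds for all the empirical Gram matrices with probability tending to one.

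On this event, the least squares weights at $x$ vanish outside the cube containing $x$, are bounded by $Ck/n$, and are nonzero for at most $Cn/k$ subjects. They also reproduce polynomials. By $\mathcal A2$, the bias given the design is therefore $O(k^{-\alpha/d})$ for a propensity fit, and $O(k^{-s/d})$ in $\|\cdot\|$ for an outcome fit, uniformly in $x$.

For fixed numbers $c_i$ and independent $Y_i\sim F_i$ satisfying $\mathcal A1$,

$$\Big(\mathbb E\Big\|\sum_ic_i(\langle Y_i\rangle-F_i)\Big\|^p\Big)^{1/p}\le Cp^{3/2}\Big(\sum_ic_i^2\Big)^{1/2},\qquad p\ge2.\tag{6}$$

To see this, symmetrize and condition on the $Y_i$. After sorting the $Y_i$, the supremum over $t$ is at most a maximum of Rademacher partial sums, which Doob's and Khintchine's inequalities control. The two moment terms are controlled by Khintchine's and Minkowski's inequalities and $(\mathbb E|Y_i|^p)^{1/p}\le Cp$. The same bound holds with $A_i-\pi(X_i)$ in place of $\langle Y_i\rangle-F_i$.

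With $p=2$, (6) shows that the noise of a fit has mean square $O(k/n)$. With $p=\log n$, we apply it to each polynomial coefficient of the pilot fits and take a union bound. With probability tending to one,

$$\sup_{a,x}\|\tilde F_{a,x}-F_{a,x}\|\le r_0\log^2n\le h,\qquad\sup_x|\tilde\pi-\pi|\le n^{-1/6}.\tag{7}$$

All these events belong to $\mathcal G$, and their probabilities tend to one uniformly over $\mathcal P$. From now on we work on them, conditionally on $\mathcal G$.

**Step 2: derivatives.** The map $\Phi^h$ is a sum of products of a smooth function of $\pi$ with $\mu(F_a)$ or $T(F_a)$. Consider a derivative in $m$ outcome directions and a bounded number of propensity directions. By Lemma 2 and (7), on the segment from $\tilde\eta_x$ to $\eta_x$ its norm is at most $C\beta_m(x)$, where

$$\beta_0=\beta_1=1,\qquad\beta_m(x)=h^{2-m}W_x\quad(m\ge2).$$

For $m=1$ we used $hW_x\le3$. By (14) below, these derivatives are integrals of products of linear functionals of the directions. Fubini's theorem therefore lets us take expectations one independent argument at a time.

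**Step 3: bias.** Let $\Delta^i_u(x)=\mathbb E(\hat\Delta^i_u\mid X=x)$. By Step 1, $\|\Delta^i_\ell\|\lessapprox r_\ell$, so each outcome increment has mean of norm at most $h$. The propensity increments have means $O(n^{-1/6})$, and the residual increments have means $O(\varepsilon)$. Also,

$$\pi_a\,\mathbb E\hat g_a=1-(1-\pi_a/\tilde\pi_a)^2+O(\varepsilon)=1+O(\varepsilon).$$

Hence $\sum_u\Delta^i_u=\eta-\tilde\eta$, up to an error of norm $O(\varepsilon r_L)$ in the outcome directions.

A tuple in $\mathcal U_j$ has at most one residual entry, so its factors are independent given $X$. Thus $\mathbb E(\hat\varphi\mid X)$ is obtained from Definition 2 by replacing each $\hat\Delta$ with $\Delta$. Its expectation differs from $\psi^\pm(\delta)$ for five reasons.

(a) *Tuples violating (4) are omitted.* By (3), each contributes $\lessapprox h^{2-m}r_{\ell_1}\cdots r_{\ell_m}\mathbb EW_X\lesssim h^\kappa$.

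(b) *Tuples with two residual entries are omitted.* Those two factors contribute $O(\varepsilon^2)$. If $m\ge2$, at least $m-2$ further factors have norm at most $h$, which cancels $h^{2-m}$. Each such tuple therefore contributes $O(\varepsilon^2)$.

(c) *The increments do not sum exactly to $\eta-\tilde\eta$.* The sum over all tuples differs from $D^j\Phi^h(\tilde\eta)[\eta-\tilde\eta,\dots,\eta-\tilde\eta]$ by terms of order $\beta_mh^{m-1}\varepsilon r_L\lesssim\varepsilon^2$, with $m\ge1$.

(d) *The Taylor series stops at order $J$.* By (7), the remainder is at most $CW_x\max(r_0h^{-1}\log^2n,\ n^{-1/6})^{J+1}$. Its mean is $\lessapprox1/n$.

(e) *The target is smoothed.* By $\mathcal A3$ and the choice of $K$,

$$\mathbb E\Phi^h(\eta_X)=\int K(u)\Psi(\delta,\gamma_0+hu)\,du=\psi^\pm(\delta)+O(h^\kappa).$$

There are $O(\log^Jn)$ tuples, so

$$\sup_\delta|\mathbb E\hat\varphi-\psi^\pm(\delta)|\lessapprox h^\kappa+n^{-1/2-c}.\tag{8}$$

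**Step 4: variance of one term.** Every single index belongs to $\mathcal U_1$. The propensity component of $\sum_u\hat\Delta^1_u$ is $A-\tilde\pi$, and its component in arm $a$ is

$$\frac{1(A=a)}{\tilde\pi_a}(\langle Y\rangle-\tilde F_a)+\Big\{1-\frac{1(A=a)}{\tilde\pi_a}\Big\}(\hat F^1_{a,L}-\tilde F_a)-\frac{\hat\pi^0_a-\tilde\pi_a}{\tilde\pi_a^2}1(A=a)(\langle Y\rangle-\hat F^1_{a,L}).$$

The first summand is the one in $\tilde\varphi$. Expand $\hat g_a$ in the terms with $j\ge2$ as well. Then $\mathbb P_n(\hat\varphi-\tilde\varphi)$ is a sum of $O(\log^Jn)$ terms

$$S=\mathbb P_nB_X[R_1,\dots,R_j],\qquad j\ge2,$$

with the following properties. The form $B_x$ is multilinear and $\mathcal G$-measurable. Its norm is $O(\beta_m(x))$, where $m$ is the number of outcome factors. Different factors use different folds, and at most one of them, the residual factor, depends on $(A,Y)$.

List the outcome factors first, in decreasing order of level, and then the propensity factors. Assign the scale $\rho_i=\sigma_\ell$ to an outcome factor of level $\ell$, and $\rho_i=\sigma_L$ to a propensity factor. Here $\hat F^1_{a,L}-\tilde F_a$ has level $L$, and $1-1(A=a)/\tilde\pi_a$ counts as a residual propensity factor. We claim that

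$$\operatorname{var}(S)\lessapprox\frac1n\,\mathbb E\beta_m(X)^2\prod_{i=2}^j\rho_i^2.\tag{9}$$

Given $X$, a residual factor has mean square $O(1)$, and every other factor has mean square $\lessapprox\rho_i^2$. A residual factor has the largest possible scale $\sigma_L\le1$. Hence the expected variance of $S$ given the training folds satisfies (9).

The mean of $S$ given the training folds is $\int B_x[\bar R_1,\dots,\bar R_j]\,dP(x)$, where $\bar R_i$ is $R_i$ averaged over $(A,Y)$ given $X=x$. Write $\bar R_i=R_i^\circ+N_i$, with $R_i^\circ$ its mean. By Step 1 and our ordering, $\|R_i^\circ\|\lessapprox\rho_{i+1}$ for $i<j$. Indeed, an outcome factor has $\|R_i^\circ\|\lessapprox\sigma_0$. A propensity factor has $\|R_i^\circ\|\lesssim\sigma_L$ and is followed only by propensity factors.

After centering, the integral equals

$$\sum_{i=1}^j\int B_x[R_1^\circ,\dots,R_{i-1}^\circ,N_i,\bar R_{i+1},\dots,\bar R_j]\,dP(x).$$

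The noise $N_i$ has mean square $O(\rho_i^2)$. It is independent across the cubes of a grid with $k\asymp n\rho_i^2$ cubes, and independent of the other factors. The contributions of these cubes to the $i$th integral are therefore centered and uncorrelated. Each cube has probability $O(1/k)$. By Cauchy–Schwarz on each cube, the $i$th integral has second moment

$$\lessapprox\frac{\rho_i^2}{k}\,\mathbb E\beta_m^2\prod_{l<i}\rho_{l+1}^2\prod_{l>i}\rho_l^2\ \asymp\ \frac1n\,\mathbb E\beta_m^2\prod_{l=2}^j\rho_l^2.$$

This proves (9).

If $m\le1$, then (9) is $\lessapprox n^{-1-\iota}$. If $m\ge2$, we use $\sigma_\ell^2\le r_\ell^{-d/s}/n$, the ordering, and (4) to get

$$\prod_{i=2}^j\rho_i^2\le\Big(\prod_{i=1}^m\rho_i^2\Big)^{1-1/m}\le n^{-(m-1)}h^{-(d/s)(m+\kappa-2)(1-1/m)}.$$

By (3), $\mathbb E\beta_m^2\lesssim h^{2+b-2m}$. Substituting both bounds in (9) gives

$$\operatorname{var}(S)\lessapprox h^{2\kappa}\big(nh^{\Lambda_m}\big)^{-m}\le h^{2\kappa}.$$

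**Step 5: conclusion.** In $\tilde\varphi$, replace $\tilde\eta$ by $\eta$, $T(\tilde F_a)$ by $\theta_a$, and $DT(\tilde F_a)[\Delta]$ by $\int f_{\theta_a}d\Delta/\nu_a$. The product rule then gives exactly (2). By Lemma 2 and (7),

$$|\tilde\varphi-\varphi|\lesssim(hW_X+n^{-1/6})(1+|Y|),\qquad\mathbb E(\tilde\varphi-\varphi)^2\lesssim h^b+n^{-1/3}.\tag{10}$$

Let $R(\delta)=\mathbb P_n(\hat\varphi-\varphi)-\mathbb E(\hat\varphi-\varphi)$. Step 4 and (10) give $\mathbb E|R(\delta)|\lessapprox h^\kappa+n^{-1/2-c}$.

The increment $\delta$ enters only through the smooth coefficients in (1), so the same argument bounds $\mathbb E|R'(\delta)|$. For any $\delta_0\in\mathcal D$, we have $\sup_{\mathcal D}|R|\le|R(\delta_0)|+\int_{\mathcal D}|R'|$. Combining this with (8) and averaging over rotations proves the expansion.

If $\bar\Lambda<2\kappa$, the remainder is $o_{\mathbb P}(n^{-1/2})$. The function $\varphi$ is Lipschitz in $\delta$ with constant $C(1+|Y|)$, so it forms a Donsker class (van der Vaart, 1998, Example 19.7). This gives the process limit.

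Given $(X,A)$, $\varphi$ increases in $Y$ with slope bounded away from zero. Hence $\sigma^2(\delta)\ge c$ by $\mathcal A1$. Finally, (10) shows that $\hat\sigma^2(\delta)$ is consistent. ∎

### A.2 Proof of Theorem 2

Replacing $Y$ by $-Y$ exchanges the two bounds up to sign, so we may assume $\gamma_0>0$. The uniform law on $[0,1]$ has expectile $\theta_U(\gamma)=1/(1+e^{\gamma/2})$. Put $y_0=\theta_U(\gamma_0)$ and $\mathcal I=[\gamma_0/2,2\gamma_0]$.

We begin with case 1. We first fix a small constant $\tau>0$ and then let $h\to0$. Constants in the upper bounds of Steps 1–4 do not depend on $\tau$ or $h$.

**Step 1: a family of outcome laws.** Let $\rho$ be a $C^\infty$ density supported in $[-2,2]$ and equal to a positive multiple of $e^u$ on $[-1,1]$. Let $\zeta$ be smooth and supported in $[3/4,1]$, with $\int\zeta=0$ and $\int y\zeta(y)\,dy=1$. Put $p=\tau^2h^{b-1}$, and let $G_v$ have density

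$$1-p+\frac ph\,\rho\Big(\frac{y-y_0}h\Big)+v\zeta(y),\qquad0\le y\le1.$$

For $|v|\le C\tau$ this density is at least $1/2$. It is bounded when $b=2$.

For $t\le3/4$ we have $\int f_{t,\gamma}\,dG_v=v-H(t,\gamma)$, where

$$H(t,\gamma)=t-\mu(G_0)+(e^\gamma-1)\int(t-y)_+\,dG_0(y).$$

Here $1\le\partial_tH\le C$ for $\gamma\in\mathcal I$. Thus $\Theta(v,\gamma)=\theta(G_v,\gamma)$ solves $H(\Theta,\gamma)=v$, and it lies within $C\tau$ of $\theta_U(\gamma)$.

The first derivatives of $H$ are bounded, and those of total order $i\ge2$ are $O(h^{b-i})$. Implicit differentiation and induction, using $b\ge1$, give the same bounds for $\Theta$:

$$|\partial\Theta|\le C,\qquad|\partial^i\Theta|\le C_ih^{b-i}\quad(i\ge2).\tag{11}$$

We also need a lower bound. For $i\ge2$, both $\partial_t^iH$ and $\partial_v^i\Theta$ are $O\{(h+p)h^{1-i}\}$, by the same induction. Differentiating $H(\Theta,\gamma)=v$ a total of $j$ times in $v$ gives

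$$\partial_tH\,\partial_v^j\Theta=-\partial_t^jH\,(\partial_v\Theta)^j+O\{(h+p)^2h^{1-j}\}.$$

Let $v_*=H(y_0,\gamma_0)$, which is $O(p)$. If $|v-v_*|\le h$, then $|\Theta(v,\gamma_0)-y_0|\le h$, and there $\partial_t^jH\ge cph^{1-j}$. Since $\tau^2h\le p\le\tau^2$, the first term dominates when $\tau$ and then $h$ are small. Hence

$$\partial_v^j\Theta(v,\gamma_0)\le-c\tau^2h^{b-j}\quad\text{for }|v-v_*|\le h.\tag{12}$$

**Step 2: two priors.** Let $r=h^{1+(\kappa-2)/j}\le h$, and divide $[0,1]^d$ into $k\asymp r^{-d/s}$ equal cubes. Let $\mathcal Q$ be the set of cubes contained in $\{|x|^d\le h^{2-b}\}$, where $|x|$ is the Euclidean norm. Since $s<s^*\le d/2$, there are $N\asymp kh^{2-b}$ of them.

Fix a nonzero smooth function with values in $[0,1]$ and support inside the unit cube, and let $\chi_Q$ be its rescaling to $Q$. For $\xi\in[0,1]^{\mathcal Q}$ set

$$v_\xi(x)=v_*+\tau h^{b-1}|x|^d+\tau r\sum_{Q\in\mathcal Q}\xi_Q\chi_Q(x).$$

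These functions lie in a fixed Hölder ball of order $s$, and $|v_\xi-v_*|\le h$ on the cubes of $\mathcal Q$. Under $P_\xi$, let $X$ be uniform, $\pi=1/2$, $F_{1,x}=G_{v_\xi(x)}$ and $F_{0,x}=F^\circ$. The law $F^\circ$ is chosen in Step 3 and does not depend on $\xi$.

Under the priors $\Pi_0$ and $\Pi_1$, the $\xi_Q$ are independent with law

$$\frac12\langle0\rangle+2^{-j}\sum_i\binom ji\langle i/j\rangle,$$

where the sum runs over even $i$ for $\Pi_0$ and odd $i$ for $\Pi_1$. Write $E_0,E_1$ for the prior expectations. By the mean value theorem for finite differences, for smooth $g$,

$$E_0g(\xi_Q)-E_1g(\xi_Q)=(-2j)^{-j}g^{(j)}(z)\quad\text{for some }z\in[0,1].\tag{13}$$

In particular, the moments of order less than $j$ agree.

**Step 3: cancelling the roughness of the curve.** The treated arm alone need not satisfy $\mathcal A3$. We choose the control arm to cancel its rough part.

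Let $S_\xi(\gamma)=\int\Theta(v_\xi(x),\gamma)\,dx$ and $\bar S=E_0S_\xi$. For $u\ge h$, the event $|\Theta(v_\xi(X),\gamma)-y_0|\le u$ confines $v_\xi(X)$ to an interval of length $Cu$. It therefore confines $|X|^d$ to an interval of length $Cu/(\tau h^{b-1})$. Since $|X|^d$ has a bounded density,

$$P\{|\Theta(v_\xi(X),\gamma)-y_0|\le u\}\le\frac{Cu}{\tau h^{b-1}}.\tag{$*$}$$

Up to order two, the derivatives of $H$ differ by $O(p)$ from those for the uniform law. The one exception is $\partial_t^2H$, which has an additional term $O(p/h)1(|t-y_0|\le2h)$. Implicit differentiation and $(*)$ give

$$\|\bar S-\theta_U\|_{C^2(\mathcal I)}\le C\tau+C\frac ph\cdot\frac h{\tau h^{b-1}}\le C\tau.$$

Fix a smooth cutoff $\chi_0$ that equals one near $\gamma_0$ and is supported in the interior of $\mathcal I$. Put

$$\theta^\circ=\theta_U-\delta\chi_0(\bar S-\theta_U).$$

For small $\tau$ this function is strictly decreasing, and its inverse $\gamma^\circ$ is within $C\tau$ of $\theta_U^{-1}$ in $C^2$. Define

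$$V^\circ(t)=\frac{1/2-t}{e^{\gamma^\circ(t)}-1}\quad\text{on }\theta_U(\mathcal I),\qquad V^\circ(t)=t^2/2\quad\text{elsewhere on }[0,1].$$

With $\theta_U^{-1}$ in place of $\gamma^\circ$, the first expression equals $t^2/2$. Hence $V^\circ-t^2/2$ has compact support in $(0,1/2)$ and $C^2$ norm $O(\tau)$.

It follows that $(V^\circ)''$ is a probability density on $[0,1]$, with values in $[1/2,2]$ and mean $1/2$. Let $F^\circ$ be its law. Then $\int(t-y)_+dF^\circ=V^\circ(t)$, so $\theta(F^\circ,\gamma)=\theta^\circ(\gamma)$ on $\mathcal I$. On a fixed neighborhood of $\gamma_0$, the sensitivity curve of $P_\xi$ is therefore

$$\Psi_\xi(\gamma)=c_1+c_2\int v_\xi+w\{(1+\delta)\theta_U(\gamma)+\delta(S_\xi-\bar S)(\gamma)\},$$

where $c_1,c_2$ are bounded and do not depend on $\xi$ or $\gamma$.

**Step 4: membership and separation.** Apply (13) at each $x$ and integrate over $\mathcal Q$, whose volume is of order $h^{2-b}$. Since $r^j=h^{j+\kappa-2}$, (12) and (11) give

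$$|E_1\Psi_\xi(\gamma_0)-E_0\Psi_\xi(\gamma_0)|\ge c\tau^{j+2}h^\kappa,\qquad\sup_{\mathcal I}|\partial_\gamma^l(E_1S_\xi-\bar S)|\le C\tau^jh^{\kappa-l}$$

for $0\le l\le\lceil\kappa\rceil$. Take $\tau$ small enough that $C\tau^j\le1$.

Up to a constant, $\partial_\gamma^lS_\xi(\gamma)$ is a sum of $N\le k$ independent terms. By (11), each ranges over an interval of length $O(rh^{-l}/k)$. Since $\Lambda_j>2\kappa$, identity (5) gives

$$r/\sqrt k\lesssim h\,r^{d/(2s)}\le h^{\kappa+c}.$$

Apply Hoeffding's inequality on a grid in $\mathcal I$ whose mesh is a large power of $h$, and use (11) between grid points. Under either prior, with probability tending to one, $\partial_\gamma^lS_\xi$ is uniformly within $o(h^{\kappa-l})$ of its mean. Likewise $\int v_\xi$ is within $o(h^\kappa)$ of its mean.

On this event, $\Psi_\xi(\gamma_0)$ is within $o(h^\kappa)$ of its prior mean, and $|\partial_\gamma^l(S_\xi-\bar S)|\le2h^{\kappa-l}$ for $l\le\lceil\kappa\rceil$. For $l=\lceil\kappa\rceil-1$, the increment of the $l$th derivative over a distance $u$ is at most

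$$4\min(h^{\kappa-l},\ uh^{\kappa-l-1})\le4u^{\kappa-l}.$$

Thus $\mathcal A3$ holds. Assumptions $\mathcal A1$ and $\mathcal A2$ hold because the outcome densities are at least $1/2$ on $[0,1]$ and $G_v$ is affine in $v$. For $\mathcal A4$, $(*)$ gives, when $u\le1$,

$$\mathbb E\,\omega_X(u)^2\le Cu^2+Cp^2\min(1,u/h)^2\,\frac{u+h}{\tau h^{b-1}}\le Cu^b.$$

For $u>1$ the bound is trivial. So $P_\xi\in\mathcal P$ with prior probability tending to one, for a value of $M$ that does not depend on $j$.

**Step 5: testing.** Condition on all $(X_i,A_i)$, whose law does not depend on $\xi$. The cubes are then independent under each mixture.

Suppose a cube $Q\in\mathcal Q$ contains $n_Q$ treated subjects. Its likelihood ratio against $\xi_Q=0$ is $\prod_i(1+\xi_QL_i)$. Under $\xi_Q=0$, the $L_i$ are independent, centered and bounded by $Cr$. Both mixture ratios are at least $1/2$, because both priors put mass at least $1/2$ at zero.

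Expand the product. Products of the $L_i$ over distinct subsets are orthogonal, and subsets of size less than $j$ cancel between the priors. The chi-square divergence between the two mixtures on $Q$ is thus at most $2\sum_{i\ge j}\binom{n_Q}i(Cr)^{2i}$.

Kullback–Leibler divergence is at most chi-square divergence, and it adds over cubes. Since $\mathbb E\binom{n_Q}i\le(n/k)^i/i!$, the divergence between the full mixtures is at most

$$2N\sum_{i\ge j}\frac{(Cnr^2/k)^i}{i!},\qquad\text{where}\qquad N(nr^2/k)^j\asymp(nh^{\Lambda_j})^j.$$

Take $h=(c_*/n)^{1/\Lambda_j}$ with $c_*$ small. By Pinsker's inequality, the total variation distance is at most $1/4$. Every test between the mixtures therefore has average error at least $3/8$.

Given an estimator, consider the test that picks the prior whose mean of $\Psi_\xi(\gamma_0)$ is nearer to the estimate. By Step 4, outside an event of vanishing probability, a testing error implies an estimation error of at least $ch^\kappa$ at a law in $\mathcal P$. This proves case 1.

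**Case 2.** Let both outcome laws be uniform on $[0,1]$. Let $\pi=1/2+\tau r\sum_Q\xi_Q\chi_Q$, where the sum is over all $k\asymp r^{-d/\alpha}$ cubes, and use the priors with $j=2$. Then

$$\Psi_\xi(\gamma)=\tfrac12+(1+\delta)\{\theta_U(\gamma)-\tfrac12\}\,\mathbb E\,w(\pi(X)),$$

and all these laws belong to $\mathcal P$.

Since $w''(\pi)=-2\delta/(\delta\pi+1-\pi)^3$, (13) separates the prior means by $cr^2$. The prior fluctuations are of order $r/\sqrt k=o(r^2)$. Step 5 applies with $A$ as the response, conditioning only on the covariates. The divergence is small if $k(nr^2/k)^2$ is small, which holds for $r=c_*n^{-2\alpha/(4\alpha+d)}$. ∎

### A.3 Proofs for the expectiles

Fix $F=F_{a,x}$, and write $\theta=\theta_a(x)$ and $\nu=\nu_a(x)$. For a signed measure $G$, let

$$U_G(t)=\int(y-t)_+dG,\qquad V_G(t)=\int(t-y)_+dG.$$

Their derivatives are $G(t)-G(\mathbb R)$ and $G(t)$ almost everywhere. So on bounded intervals both functions are bounded by $C\|G\|$ and are Lipschitz with constant $2\|G\|$.

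Suppose $G$ has mass one, and $\|G-F\|$ and $|\gamma-\gamma_0|$ are small. Then $U_G-e^\gamma V_G$ has slope $-\{1+(e^\gamma-1)G(t)\}\in[-C,-c]$. Its root $\theta(G,\gamma)$ is therefore unique and bounded, and

$$|\theta(G,\gamma)-\theta|\le C(\|G-F\|+|\gamma-\gamma_0|).$$

At $\theta$ we have $U_F=e^{\gamma_0}V_F$, and $U_F+V_F\ge1/M$ by $\mathcal A1$. Hence $U_G,V_G\in[c,C]$ on an interval $\mathcal N=[\theta-c_0,\theta+c_0]$ of fixed length. On $\mathcal N$, the function $\lambda_G=\log(U_G/V_G)$ is the inverse of $\gamma\mapsto\theta(G,\gamma)$, and almost everywhere

$$-\lambda_G'(t)=\frac{1+(e^{\lambda_G(t)}-1)G(t)}{U_G(t)}\in[c,C].\tag{$**$}$$

#### A.3.1 Proof of Lemma 1

For small $u>0$, let $z_+=\theta(F,\gamma_0-u)-\theta$ and $z_-=\theta-\theta(F,\gamma_0+u)$. Both are of order $u$. Put $\bar F_\pm=\int_0^1F(\theta\pm tz_\pm)\,dt$. Integrating $(**)$ with $G=F$ gives

$$z_\pm=\frac{u\,U_F(\theta)}{1+(e^{\gamma_0}-1)\bar F_\pm}+O(u^2).$$

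Restricting the integrals to $t>1/2$ shows that $\bar F_+-\bar F_-\ge\frac12F[\theta-cu,\theta+cu]$. The second difference of the expectile is $z_+-z_-$, and the weights $w$ and $\delta w$ are bounded away from zero. Therefore

$$\operatorname{sign}(\gamma_0)\{\Psi(\delta,\gamma_0+u)+\Psi(\delta,\gamma_0-u)-2\Psi(\delta,\gamma_0)\}\le Cu^2-cu\,\mathbb E\,\omega_X(cu).\tag{$\dagger$}$$

Under $\mathcal A3$ the left side is $O(u^2)$. This proves the first claim for small $u$, and it is trivial for larger $u$.

Conversely, the formula for $z_\pm$ gives $z_\pm=uU_F(\theta)/\nu+O\{u^2+u\,\omega_x(Cu)\}$. Taking weighted expectations gives $\mathcal A3$ with $\kappa=2$. ∎

#### A.3.2 Proof of Proposition 1

1. The constants in $(\dagger)$ are uniform for $\gamma_0$ in compact sets not containing zero. So on each such interval, $\operatorname{sign}(\gamma)\Psi(1,\gamma)-C\gamma^2$ is concave. It therefore has a second-order expansion at almost every point. At such a point $(\dagger)$ gives $\mathbb E\,\omega_X(u)\lesssim u$, and Lemma 1 applies.

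2. Here $\omega_x(u)\le Cu$ for all $x$, and Lemma 1 applies.

3. The functions $U_F$, $V_F$ and $\lambda_F$ have uniformly bounded Hölder norms of order $2+\beta$ on $\mathcal N$. By $(**)$, so does the inverse of $\lambda_F$. Average its Taylor expansion over $x$. The value $b=2$ follows from part 2.

4. Here $\theta(F,\gamma)=\mu/\{\mu+e^\gamma(1-\mu)\}$. This is smooth in $\gamma$, and by $\mathcal A1$ it stays away from the atoms $0$ and $1$.

5. Let $F$ be Binomial$(N,v)$. For each integer $0<y<N$, $\lambda_F(y)$ is a smooth bijection from $v\in(0,1)$ to $\mathbb R$ with positive derivative. The expectile therefore equals $y$ along a smooth curve $v=v^{(y)}(\gamma)$. Between these curves it is a rational function of $(v,e^\gamma)$ with positive denominator. Its mean is thus a finite sum of integrals of smooth functions between smooth limits, and is $C^\infty$ in $\gamma$. Lemma 1 gives $b=1$. ∎

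#### A.3.3 Proof of Lemma 2

The bound $|T(G)-\theta|\le Ch$ follows from the Lipschitz bound on $\theta(G,\gamma)$ above. Let $\bar K(u)=\int_{-\infty}^uK$. For $t\in\mathcal N$, we have $t<\theta(G,\gamma)$ exactly when $\gamma<\lambda_G(t)$. By Fubini's theorem,

$$T(G)=\theta-c_0+\int_{\mathcal N}\bar K\Big(\frac{\lambda_G(t)-\gamma_0}h\Big)dt.\tag{14}$$

Since $U_G$ and $V_G$ are linear in $G$ and bounded away from zero on $\mathcal N$, the map $T$ is infinitely differentiable.

All derivatives of the integrand vanish outside $I=\{t\in\mathcal N:|\lambda_G(t)-\gamma_0|\le h\}$, an interval within $Ch$ of $\theta$. On $I$, the derivative of $\lambda_G(t)$ in direction $\Delta$ is

$$\frac{U_\Delta(t)}{U_G(t)}-\frac{V_\Delta(t)}{V_G(t)}=\frac{\int f_\theta\,d\Delta}{U_F(\theta)}+O(h\|\Delta\|).$$

The higher derivatives of $\lambda_G(t)$ in $G$ are bounded multilinear forms. In the chain rule for $D^jT$, every term with fewer than $j$ derivatives on $\bar K$ therefore integrates to $O(h^{2-j})$. For directions of norm one,

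$$D^jT(G)[\Delta_1,\dots,\Delta_j]=h^{-j}\prod_{i=1}^j\frac{\int f_\theta\,d\Delta_i}{U_F(\theta)}\int_IK^{(j-1)}\Big(\frac{\lambda_G(t)-\gamma_0}h\Big)dt+O(h^{2-j}).$$

On $I$ we have $|G(t)-F(-\infty,\theta)|\le hW_x$. So $(**)$ gives

$$1=-\frac{U_F(\theta)}{\nu}\lambda_G'(t)+O(hW_x).$$

Insert this factor in the last integral and change variables. The integral equals

$$\frac{hU_F(\theta)}\nu\int_{-1}^1K^{(j-1)}(u)\,du+O(h^2W_x).$$

Finally, $\int K^{(j-1)}$ equals one for $j=1$ and zero for $j\ge2$. This gives both derivative bounds. ∎
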